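# The limits of attention-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of $d$ rank-one linear attention heads can approximately quantize a $d$-dimensional Gaussian mixture in context. We determine how far this can be improved by a layer with $H$ heads of rank $r$, allowing arbitrary weights, attention nonlinearities and sequence lengths. Call the *gain* of an estimator the ratio of the variance it explains to its error. In high dimension, the gain of the layer is at most $H$ times that of the Bayes estimator that reads $r$ coordinates of the token. Softmax heads attain this bound whenever $Hr\le d$. Splitting a full-rank head into $H$ heads therefore divides the best error exponent by $H$.

For two clusters and a fixed noise level, we also show that the optimal error follows a staircase, which can only descend at $H\asymp(d/r)^k$ with $k$ odd. In particular, $d$ linear rank-one heads, once centered and given a skip connection, are asymptotically as good as any $o(d^3)$ rank-one heads.

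## 1 Introduction

An attention layer (Vaswani et al., 2017) is a sum of heads, each of which compares tokens through a low-rank projection. The cost of this design can be measured on statistical tasks whose best possible error is known, such as clustering.

Maulen-Soto et al. (2025) study tokens drawn from a Gaussian mixture with two orthonormal centroids. For fixed centroids, they prove that two suitably initialized rank-one linear heads learn them without labels. When the centroids change with each sequence, they argue informally that two heads are too few, and use $d$ heads instead. Their layer sends each token to its centroid on average and reduces its variance. The remaining variance, however, grows linearly with $d$. This leaves open whether $d$ heads are needed, whether more would help, and whether another nonlinearity would do better.

More is known when the rank is unconstrained. Smart et al. (2025) obtain Bayes denoisers from one layer and a clean context, and Smart et al. (2026) treat noisy contexts with deep attention. Gabet et al. (2026) show that, on infinite prompts, full-rank softmax heads with a residual connection denoise two-component mixtures optimally, whereas linear attention cannot. Their obstruction is linearity, so it does not apply to low-rank softmax heads.

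The cost of low rank has been studied on other tasks (Bhojanapalli et al., 2020). The closest lower bound is that of Amsel et al. (2024): approximating the nearest-neighbor map to error $\varepsilon$ takes $(d/r)^{\Omega(1/\varepsilon)}$ heads. That bound does not identify the optimal error of a given architecture.

**Contributions.** We compute this optimal error for in-context clustering. With $K$ clusters, noise level $\sigma$ and $Hr\le d$, it is asymptotically
$$
\frac{1-1/K}{1+H\,\gamma\big(r/(d\sigma^2)\big)},
$$
where $\gamma$ is the gain of a $K$-dimensional Gaussian channel. The lower bound holds for every $H$. It allows overlapping heads, unbounded weights, full value matrices, a skip connection and tokens that attend to themselves. We also give an explicit bound in finite dimension, and describe the regime $Hr\gg d$ through polynomial estimators.

The proof combines a variance bound of Bhattacharyya (1946) type with a dimension count in each polynomial degree, as in Ghorbani et al. (2021) and Amsel et al. (2024). A dimension count alone is insufficient, because tensor powers of a random centroid have large components along a few trace directions. We control these components by using that the functions computed by a layer lie in a space closed under differentiation. This step is related to the partial derivative method of Nisan and Wigderson (1996).

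**Organization.** Section 2 defines the model. Section 3 gives the formula above, and Section 4 treats layers with many more heads. Proofs are in Appendices A–C.

## 2 A primer on low-rank layers and in-context quantization

**Data distribution.** Let $2\le K\le d$. The matrix of centroids $M=(\mu_1^\star,\dots,\mu_K^\star)\in\mathbb R^{d\times K}$ is uniform among matrices with orthonormal columns. The sequence $\mathbb X=(X_1,\dots,X_L)$ consists of the tokens
$$X_\ell=\mu^\star_{Z_\ell}+\sigma g_\ell ,$$
where the labels $Z_\ell$ are uniform on $\{1,\dots,K\}$, the $g_\ell$ are standard Gaussian, and all these variables and $M$ are independent. For $K=2$, this is the rotation-invariant case of the in-context model of Maulen-Soto et al. (2025, Section 5).

**Attention layers.** Let $H\geq1$, $1\le r\le d$ and $\bar X=\frac1L\sum_\ell X_\ell$. A *layer with $H$ heads of rank $r$* has first output
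$$
T(\mathbb X)_1=WX_1+W'\bar X+\sum_{h=1}^H\sum_{\ell=1}^L w_{h\ell}\big(U_h^\top X_1,X_2,\dots,X_L\big)\,V_hX_\ell . \tag{1}
$$
Here $W,W',V_h\in\mathbb R^{d\times d}$ are arbitrary and $U_h\in\mathbb R^{d\times r}$ has orthonormal columns. The weights $w_{h\ell}$ are arbitrary real measurable functions of at most polynomial growth. Amsel et al. (2024) use a similar abstraction, with the projection on the keys.

This class contains linear, softmax and hardmax heads whose query and key matrices have a common $r$-dimensional range. In particular, the heads of Maulen-Soto et al. (2025) have $r=1$. A head with unrelated query and key matrices of rank $r$ is covered with the same $r$ if tokens do not attend to themselves, and with $\min(2r,d)$ otherwise. We write
$$
\mathrm{Att}_Q(\mathbb X)=\frac{\sum_\ell e^{X_1^\top QX_\ell}X_\ell}{\sum_\ell e^{X_1^\top QX_\ell}}
$$
for the softmax head with score matrix $Q$.

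**Metric.** A skip connection makes the reconstruction error vanish, so we measure the distance to the centroid:
$$
\mathcal D(T)=\mathbb E\|T(\mathbb X)_1-\mu^\star_{Z_1}\|^2,\qquad
\mathcal D^\star(H,r)=\inf_{L\ge1}\ \inf_{T\text{ as in (1)}}\mathcal D(T).
$$
For an unbiased layer, $\mathcal D$ is the conditional variance studied by Maulen-Soto et al. (2025). Returning the mean of the centroids gives the error $D_0=1-1/K$. The *gain* associated with an error $D$ is $D_0/D-1$.

**A reference channel.** Let $e_1,\dots,e_K$ be the canonical basis of $\mathbb R^K$, and let $\bar e$ be its average. Throughout, $g$ is a standard Gaussian vector. For $Y=e_Z+\beta^{-1/2}g$ with $Z$ uniform, the posterior mean of $e_Z$ is $\mathrm{softmax}(\beta Y)$. Set
$$
\mathrm{mmse}(\beta)=\mathbb E\|\mathrm{softmax}(\beta Y)-e_Z\|^2,\qquad
\gamma(\beta)=\frac{D_0}{\mathrm{mmse}(\beta)}-1 .
$$
The Bayes error of our problem with known centroids is $\mathrm{mmse}(\sigma^{-2})$. A projection of rank $r$ keeps on average a fraction $r/d$ of the signal, which leads to the notation
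$$s=d\sigma^2,\qquad \beta=r/s .$$
Tensors carry the Euclidean norm. The variance of a vector is the trace of its covariance.

## 3 Optimal error: The gains of the heads add up

### 3.1 Theoretical analysis

Heads need not act independently. For two blocks $x',x''$ of coordinates, the difference of two nearly equal heads can compute
$$\eta^{-1}\big[f(x'+\eta x'')-f(x')\big]\approx\langle\nabla f(x'),x''\rangle,$$
which multiplies features from different blocks. A lower bound must account for all such cancellations.

**Preliminary computations.** Fix a layer $T$. We average it successively over the other tokens, the noise and the centroids:
$$
F_M(x)=\mathbb E[T(x,X_2,\dots,X_L)_1\mid M],\quad
\phi_M(x)=\mathbb E_gF_M(x+\sigma g),\quad
\psi(y)=\mathbb E[M^\top\phi_M(My)] .
$$
Thus $\psi$ maps $\mathbb R^K$ to itself. For a label $c$, define
$$
v_j=\frac{\sigma^{2j}}{j!}\,\mathbb E\|\nabla^j\phi_M(\mu_c^\star)\|^2,\qquad v=\sum_{j\ge1}v_j .
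$$

**Lemma 3.1.** *The map $\psi$ is entire and $v_j$ does not depend on $c$. There are real numbers $a,b$ such that $\psi(e_c)=a(e_c-\bar e)+b\bar e$ for all $c$, and*
$$\mathcal D(T)\ge D_0(1-a)^2+v .$$
*In particular, if $D_0a^2\le\Gamma v$ with $\Gamma>0$, then $\mathcal D(T)\ge D_0/(1+\Gamma)$.*

The main estimate bounds each derivative of $\psi$ by the variance spent in the same degree. Put $N_j=\binom{r+j-1}{j}$ and $\theta=(1-\sqrt{K/d})^{-2}$.

**Proposition 3.2.** *Assume $d\ge4K$. For every $j\ge1$ and every $c$, we have $\|\nabla^j\psi(e_c)\|\le j!\sqrt{\rho_jv_j}$, where*
$$
\rho_j=\frac{\theta^{j+1}}{s^j}\Big\{\Big(1+\frac{5j}{d}\Big)HN_j+4^jH\sum_{i=1}^{j-1}K^{j-i}N_i+K\mathbf 1_{j=1}\Big\}.
$$

For fixed $j,K$ and large $r$, this gives $\rho_j\approx H\beta^j/j!$. An average of $H$ independent estimators on the reference channel satisfies the same relation with equality. The next theorem turns this comparison into an exact formula.

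**Theorem 3.3.** *Fix $K$. Consider any sequence of parameters $(d,\sigma,H,r)$ such that $d\to\infty$, $d\sigma^2\to\infty$ and $\beta=r/(d\sigma^2)$ stays bounded. Then*
$$
\mathcal D^\star(H,r)\ \ge\ (1-o(1))\,\frac{D_0}{1+H\gamma(\beta)} .
$$
*If moreover $Hr\le d$, then*
$$
\mathcal D^\star(H,r)=(1+o(1))\,\frac{D_0}{1+H\gamma(\beta)} .
$$
*This value is attained, for a suitable $t\in\mathbb R$ and as $L\to\infty$, by*
$$
T(\mathbb X)_1=(1-t)\bar X+\frac tH\sum_{h=1}^H\big(\mathrm{Att}_{P_h/\sigma^2}(\mathbb X)-P_hX_1\big), \tag{2}
$$
*where the $P_h$ project on disjoint blocks of $r$ coordinates.*

For fixed $\sigma$, the theorem covers every rank $1\le r\le d$. It says that overlap and cancellation between heads never improve, asymptotically, on averaging $H$ independent ones.

### 3.2 Consequences and generalizations

**The usual scaling $Hr=d$.** Fix $H$ and $\sigma$, and let $d\to\infty$. The optimal error tends to
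$$
\frac{D_0}{1+H\gamma\big(1/(H\sigma^2)\big)},\qquad\text{which is }\ \exp\Big(-\frac{1+o(1)}{4H\sigma^2}\Big)\ \text{ as }\sigma\to0
$$
by Lemma C.3. One head is Bayes optimal. With $H$ heads the exponent is divided by $H$, although together they read the whole token.

**Many clusters.** As $K\to\infty$ at fixed $\beta$, we have $K\gamma(\beta)\to e^\beta-1$ (Lemma C.3). The formula of Theorem 3.3 is then equivalent to $K/(K+H(e^\beta-1))$. In this regime, the number of clusters a layer can resolve is linear in the number of heads and exponential in their rank.

**Finite dimension.** With cruder constants, a bound of the same form holds without taking any limit.

**Proposition 3.4.** *If $d\ge4K$ and $d\sigma^2\ge64K$, then for all $H$ and $r$,*
$$
\mathcal D^\star(H,r)\ge\frac{K-1}{K+1+8H(e^{64\beta}-1)} .
$$

In particular, any error below $1/4$ requires $\Omega(Kd\sigma^2)$ rank-one heads.

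## 4 Many heads: A polynomial staircase

We now fix $\sigma$ and let $Hr$ exceed $d$. Define
$$
D_k=\min_{\deg p\le k}\mathbb E\|p(e_Z+\sigma g)-e_Z\|^2,
$$
where $p$ ranges over polynomial maps from $\mathbb R^K$ to itself. For $k=0$ this agrees with the earlier notation.

**Theorem 4.1.** *Fix $K$, $\sigma>0$ and $k\ge1$.*

1. *If $d\to\infty$ and $H=o((d/r)^{k+1})$, then $\liminf\mathcal D^\star(H,r)\ge D_k$.*
2. *Let $K=2$ and let $k$ be odd. Then $D_{k+1}=D_k$. Moreover, there is a constant $C_k$ such that $\mathcal D^\star(H,r)\le D_k$ whenever $r\ge2$ and $H\ge C_k(d/r)^k$.*

*Hence, for $K=2$, $r\ge2$ and odd $k$, we have $\mathcal D^\star(H,r)\to D_k$ whenever $(d/r)^k\ll H\ll(d/r)^{k+2}$.*

The posterior mean is bounded and nonconstant, so it is not a polynomial, and every $D_k$ exceeds the Bayes error. Therefore, for any $\eta>0$, no polynomial number of heads of rank at most $d^{1-\eta}$ matches one full-rank softmax head.

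For the heads of Maulen-Soto et al. (2025), the two theorems give an explicit answer.

**Corollary 4.2.** *Let $K=2$ and fix $\sigma>0$. If $d\to\infty$ and $H=o(d^3)$, then*
$$
\mathcal D^\star(H,1)=\frac{\sigma^2}{2\sigma^2+\min(H/d,\,1)}+o(1).
$$

Their unbiased $d$-head layer has limiting error $2\sigma^2(1+4\sigma^2+2d\sigma^4)/(1+2\sigma^2)^2$ (their Proposition 5.2). Centering its keys and adding the skip and mean terms gives
$$
T(\mathbb X)_1=\bar X+\frac{2}{1+2\sigma^2}\Big(\frac1L\sum_{\ell=1}^L\langle X_1,X_\ell-\bar X\rangle X_\ell-\sigma^2X_1\Big). \tag{3}
$$
This layer still has $d$ linear rank-one heads, and its error tends to $D_1=\sigma^2/(1+2\sigma^2)$ as $L\to\infty$.

By Corollary 4.2, removing any fixed fraction of the heads increases the optimal error. Changing the nonlinearity and adding $o(d^3)$ heads does not decrease it. The exponent $3$ is sharp when queries and keys may differ: the construction in Appendix B then reaches $D_3<D_1$ with $O(d^3)$ softmax heads whose score matrices have rank one.

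## 5 Conclusion

For in-context clustering in high dimension, the best a layer can do is to add the gains of its heads. This determines the optimal error for $Hr\le d$. Beyond that range, low-rank heads improve the error only at the pace of polynomial approximation.

These results concern one layer without token-wise post-processing, and this restriction is necessary. For example, as $L\to\infty$, rescaling the centered output of (3) to length $1/\sqrt2$ returns the nearest centroid, which beats $D_1$ for small $\sigma$. Our constructions also use long sequences and prescribed weights. We have not determined the sequence length they need, whether training finds them, or the exact error within the steps of the staircase after the first.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1 (reduction to dimension $K$)

The map $F_M$ has polynomial growth, uniformly in $M$. Hence $\phi_M$ is entire and is bounded on compact subsets of $\mathbb C^d$, uniformly in $M$. It follows that $\psi$ is entire and can be differentiated under the expectation.

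For a $K\times K$ permutation matrix $P$, we have $F_{MP}=F_M$, and $MP$ has the law of $M$. Thus $v_j$ does not depend on $c$, and $\psi(Py)=P\psi(y)$. This gives the form of $\psi(e_c)$.

Given $M$, the other tokens are independent of $(X_1,Z_1)$. Jensen's inequality and Lemma C.1 yield
$$
\mathcal D(T)\ge\mathbb E\|F_M(X_1)-\mu^\star_{Z_1}\|^2=\mathbb E\|\phi_M(\mu_1^\star)-\mu_1^\star\|^2+v .
$$
Since $M^\top$ is a contraction, the first term on the right is at least $\|\psi(e_1)-e_1\|^2\ge D_0(1-a)^2$. Finally, $(1-a)^2+a^2/\Gamma\ge1/(1+\Gamma)$. ∎

### A.2 Proof of Proposition 3.2 (derivative estimate)

**Step 1: spaces of derivatives.** Let $\mathcal F$ be the linear space of maps
$$
x\mapsto\lambda(W+W'/L)x+\sum_{h=1}^H\big[f_h(U_h^\top x)+w_h(U_h^\top x)V_hx\big],
$$
with $\lambda\in\mathbb R$ and with $f_h:\mathbb R^r\to\mathbb R^d$ and $w_h:\mathbb R^r\to\mathbb R$ smooth. This space does not depend on $M$. It is stable under translations and partial derivatives.

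The map $F_M$ has this form with measurable $f_h,w_h$. Gaussian smoothing preserves the form and makes these functions smooth, so $\phi_M\in\mathcal F$.

Let $\mathcal F_j=\{\nabla^j\phi(0):\phi\in\mathcal F\}$. Its elements have one output slot and $j$ symmetric input slots, and $\mathcal F_0=\mathbb R^d$. Let $\Pi_j$ be the orthogonal projection on $\mathcal F_j$. We use three facts.

(i) By translation invariance, $\nabla^j\phi_M(x)\in\mathcal F_j$ for all $x$.

(ii) By stability under differentiation, fixing $l$ input indices of a tensor in $\mathcal F_j$ gives a tensor in $\mathcal F_{j-l}$.

(iii) For $j\ge1$, put $\mathcal P_j=\sum_h\mathrm{Sym}^j(\mathrm{range}\,U_h)$, so that $\dim\mathcal P_j\le HN_j$. The terms $f_h$ generate the subspace $\mathbb R^d\otimes\mathcal P_j$ of $\mathcal F_j$. The $j$-th derivative of $w_h(U_h^\top x)V_hx$ at $0$ depends linearly on $\nabla^{j-1}w_h(0)$. So this subspace has codimension at most $HN_{j-1}+1\le2HN_j$ in $\mathcal F_j$, and $\dim\mathcal F_j\le(d+2)HN_j$.

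**Step 2: passage to a Gaussian matrix.** Put $n=j+1$ and $A=\nabla^j\phi_M(\mu_c^\star)\in\mathcal F_j$. Then $\nabla^j\psi(e_c)=\mathbb E[(M^\top)^{\otimes n}A]$.

Realize $M$ through the polar decomposition $G=MR$ of a standard Gaussian $d\times K$ matrix. The factor $R=(G^\top G)^{1/2}$ is independent of $M$, so
$$\mathbb E[(G^\top)^{\otimes n}A]=\mathbb E[R^{\otimes n}]\,\nabla^j\psi(e_c).$$
Gordon's inequality states that $\mathbb E\lambda_{\min}(R)\ge\sqrt d-\sqrt K$ (Vershynin, 2012, Theorem 5.32). Hence $\mathbb E[R^{\otimes n}]\succeq\mathbb E[\lambda_{\min}(R)^n]I\succeq(\sqrt d-\sqrt K)^nI$, and
$$
\|\nabla^j\psi(e_c)\|^2\le(\theta/d)^n\,\big\|\mathbb E[(G^\top)^{\otimes n}A]\big\|^2. \tag{4}
$$

**Step 3: Wick expansion.** Fix $C\in(\mathbb R^K)^{\otimes n}$ with $\|C\|=1$. Wick's formula (Janson, 1997, Chapter 3) gives
$$
\langle C,(G^\top)^{\otimes n}A\rangle=\sum_{\mathfrak m}\langle\mathrm{tr}_{\mathfrak m}A,\xi_{\mathfrak m}\rangle .
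$$
Here $\mathfrak m$ ranges over partial matchings of the $n$ slots, and $\mathrm{tr}_{\mathfrak m}$ contracts each matched pair. If $\mathfrak m$ has $l$ pairs and $m=n-2l$, then
$$
(\xi_{\mathfrak m})_{i_1\dots i_m}=\sum_{c_1,\dots,c_m}(\mathrm{tr}_{\mathfrak m}C)_{c_1\dots c_m}\ {:}G_{i_1c_1}\cdots G_{i_mc_m}{:}\,,
$$
where the colons denote the Wick product.

The expectation of a product of two Wick products is a sum over bijections between their factors. Therefore
$$
\Xi_{\mathfrak m}:=\mathbb E[\xi_{\mathfrak m}\xi_{\mathfrak m}^\top]=\sum_{\tau\in\mathfrak S_m}\kappa_\tau\mathsf P_\tau,\qquad
|\kappa_\tau|\le\|\mathrm{tr}_{\mathfrak m}C\|^2\le K^l, \tag{5}
$$
where $\mathsf P_\tau$ permutes the slots. In particular, $\Xi_{\mathfrak m}\preceq m!K^lI$.

Let $A^{(m)}$ be the projection of $A$ on the $m$-th Wiener chaos of $G$. It takes values in $\mathcal F_j$, because this space is deterministic. In $\mathbb E\langle\mathrm{tr}_{\mathfrak m}A,\xi_{\mathfrak m}\rangle$ we may replace $A$ by $A^{(m)}$. We now find numbers $t_l$ such that the matchings with $l$ pairs contribute at most $(t_l\,\mathbb E\|A^{(m)}\|^2)^{1/2}$ in total.

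**Step 4: matchings with $l\ge1$ pairs.** Each pair contains an input slot, and we choose one. For $\mathbf i\in\{1,\dots,d\}^l$, let $A_{\mathbf i}$ be $A^{(m)}$ with the chosen slots fixed to $\mathbf i$. By (ii), $A_{\mathbf i}\in\mathcal F_{j-l}$.

Let $\mathbf e_{\mathbf i}$ be the corresponding basis tensor, placed in the $l$ partner slots. Then
$$
\langle\mathrm{tr}_{\mathfrak m}A^{(m)},\xi_{\mathfrak m}\rangle=\sum_{\mathbf i}\big\langle A_{\mathbf i},\Pi_{j-l}(\mathbf e_{\mathbf i}\otimes\xi_{\mathfrak m})\big\rangle .
$$
We have $\sum_{\mathbf i}\|A_{\mathbf i}\|^2=\|A^{(m)}\|^2$, and
$$
\sum_{\mathbf i}\mathbb E\|\Pi_{j-l}(\mathbf e_{\mathbf i}\otimes\xi_{\mathfrak m})\|^2=\mathrm{tr}\big(\Pi_{j-l}(I\otimes\Xi_{\mathfrak m})\big)\le m!K^l\dim\mathcal F_{j-l}.
$$
There are $n!/(2^l\,l!\,m!)$ such matchings. By Cauchy–Schwarz we can take
$$
t_l=\Big(\frac{n!}{2^l\,l!\,m!}\Big)^2m!K^l\dim\mathcal F_{j-l}
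=n!\binom n{2l}\binom{2l}{l}4^{-l}K^l\dim\mathcal F_{j-l}.
$$
For $j=1$, this gives $t_1=Kd$. For $j\ge2$, we have $l\le j-1$. Using (iii), $\binom n{2l}\le2^j$ and $d\ge8$, we get
$$
\frac{t_l}{j!\,d}\le(j+1)2^j\Big(1+\frac2d\Big)K^lHN_{j-l}\le4^jK^lHN_{j-l}.
$$

**Step 5: the empty matching.** By Cauchy–Schwarz, any upper bound on $\mathrm{tr}(\Pi_j\Xi_\emptyset)$ can serve as $t_0$.

Let $B$ be a symmetric $j$-tensor of norm one. The sum $\sum_{i=1}^d\langle \mathbf e_i\otimes B,\mathsf P_\tau(\mathbf e_i\otimes B)\rangle$ equals $d$ for the $j!$ permutations that fix the output slot. It equals $1$ for the other $j\cdot j!$ permutations.

By (5), the trace of $\Xi_\emptyset$ over $\mathbb R^d\otimes\mathcal P_j$ is therefore at most $j!(d+j)HN_j$. By (iii), its trace over the orthogonal complement in $\mathcal F_j$ is at most $2\,n!\,HN_j$. So we can take
$$t_0=j!(d+3j+2)HN_j\le j!\,d\,(1+5j/d)HN_j .$$

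**Step 6: summation.** The chaoses are orthogonal and $C$ was arbitrary. Cauchy–Schwarz over $l$ thus gives
$$
\big\|\mathbb E[(G^\top)^{\otimes n}A]\big\|^2\le\Big(\sum_lt_l\Big)\mathbb E\|A\|^2=\Big(\sum_lt_l\Big)\frac{j!\,v_j}{\sigma^{2j}} .
$$
Inserting this in (4), we obtain
$$
\frac{\|\nabla^j\psi(e_c)\|^2}{j!^2}\le\frac{\theta^{j+1}}{s^j}\cdot\frac{\sum_lt_l}{j!\,d}\,v_j\le\rho_jv_j .\qquad∎
$$

### A.3 Proof of Proposition 3.4 (finite dimension)

Since $\theta\le4$ and $1+5j/d\le4^j$,
$$\rho_j\le4H(16/s)^j\sum_{i=1}^jK^{j-i}N_i+(16K/s)\mathbf 1_{j=1}.$$
Let $z>0$ satisfy $s\ge32zK$, and put $u=16z/s$, so that $Ku\le1/2$. Using $\sum_{i\ge0}N_iu^i=(1-u)^{-r}\le e^{2ur}$, we get
$$
\sum_{j\ge1}\rho_jz^j\le4H\,\frac{(1-u)^{-r}-1}{1-Ku}+\frac{16zK}s\le8H(e^{32z\beta}-1)+\frac{16zK}s . \tag{6}
$$

A Taylor expansion at $e_1$ gives
$$
(K-1)a=\sum_{c\ge2}\langle e_c,\psi(e_c)-\psi(e_1)\rangle
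=\sum_{j\ge1}\frac1{j!}\Big\langle\nabla^j\psi(e_1),\sum_{c\ge2}e_c\otimes(e_c-e_1)^{\otimes j}\Big\rangle .
$$
The last tensor has squared norm $(K-1)2^j$. Proposition 3.2 and Cauchy–Schwarz give $D_0a^2\le(v/K)\sum_j2^j\rho_j$. By Lemma 3.1,
$$\mathcal D(T)\ge\frac{K-1}{K+\sum_j2^j\rho_j}.$$
We conclude with (6) at $z=2$. ∎

### A.4 Proof of Theorem 3.3 (lower bound)

Choose any layer, with any $L$, at each index of the sequence. Put $\omega=H\beta+K/s$ and $J(\beta)=\gamma(\beta)/\beta$. By Lemma C.3, $J$ is positive and continuous on $[0,\infty)$, with $J(0)=1/K$. We claim that
$$
D_0a^2\le(1+o(1))\,J(\beta)\,\omega v . \tag{7}
$$
Since $J(\beta)\omega=H\gamma(\beta)+o(1)$, the lower bound then follows from Lemma 3.1.

If $v=0$, then $\psi$ is constant and $a=0$. We may thus assume $v>0$. It suffices to prove (7) along a further subsequence of any subsequence, so we also assume $\beta\to\beta_\infty$.

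**Compactness.** Define $\Psi=(\psi-b\bar e)/\sqrt{\omega v}$ and $\alpha=a/\sqrt{\omega v}$. Then
$$
\Psi(e_c)=\alpha(e_c-\bar e),\qquad
\frac{\|\nabla^j\Psi(e_c)\|^2}{j!^2}\le\frac{\rho_j}{\omega}\cdot\frac{v_j}{v}. \tag{8}
$$
For $y\in\mathbb C^K$, it follows that $\|\Psi(y)-\Psi(e_1)\|^2\le\omega^{-1}\sum_j\rho_j\|y-e_1\|^{2j}$. By (6) and the boundedness of $\beta$, this is eventually bounded on each compact set. Taking $y=e_2$ shows that $\alpha$ is bounded.

By Montel's theorem, along a subsequence, $\alpha\to\alpha_\infty$ and $\Psi$ converges with all its derivatives to an entire map $\Psi_\infty$.

**The limiting constraint.** We have $\rho_1/\omega\le\theta^2(1+5/d)\to1$. For fixed $i\ge1$,
$$\frac{N_i}{\beta s^i}=\frac1{i!}\prod_{p=1}^{i-1}\frac{r+p}s\longrightarrow\frac{\beta_\infty^{i-1}}{i!}.$$
Since $\omega\ge H\beta$ and $K/s\to0$, the definition of $\rho_j$ gives
$$
\limsup\frac{\rho_j}{\omega}\le\frac{\beta_\infty^{j-1}}{j!}\qquad(j\ge1), \tag{9}
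$$
with the convention $0^0=1$.

**Case $\beta_\infty=0$.** By (8) and (9), $\Psi_\infty$ is affine and its Jacobian has Frobenius norm at most $1$. This Jacobian acts as $\alpha_\infty I$ on the span of the vectors $e_c-e_1$. Thus $(K-1)\alpha_\infty^2\le1$, that is, $D_0\alpha_\infty^2\le J(0)$.

**Case $\beta_\infty>0$.** By (8), (9) and Fatou's lemma, for every $c$,
$$
\sum_{j\ge1}\frac{\beta_\infty^{-j}}{j!}\|\nabla^j\Psi_\infty(e_c)\|^2\le\frac1{\beta_\infty}.
$$
By Lemma C.1, $\Psi_\infty$ is the smoothing at level $\beta_\infty^{-1/2}$ of a function $f_c$ whose variance under $\mathcal N(e_c,\beta_\infty^{-1}I)$ is at most $1/\beta_\infty$. The $f_c$ have the same smoothing, so they agree almost everywhere with a single function $f$.

On the reference channel, $\mathbb E[f(Y)\mid Z]=\alpha_\infty(e_Z-\bar e)$. Comparing the estimators $\bar e+tf(Y)$ with the posterior mean gives
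$$
\mathrm{mmse}(\beta_\infty)\le\min_t\Big\{D_0(1-t\alpha_\infty)^2+\frac{t^2}{\beta_\infty}\Big\}=\frac{D_0}{1+\beta_\infty D_0\alpha_\infty^2}.
$$
Hence $D_0\alpha_\infty^2\le J(\beta_\infty)$. This proves (7) in both cases. ∎

### A.5 Proof of Theorem 3.3 (attainment)

By Lemma C.4, as $L\to\infty$ the layer (2) converges in $L^2$ to $M(\bar e+t\zeta)$, where
$$
\zeta=\frac1H\sum_h(\pi_h-\bar e),\qquad\pi_h=\mathrm{softmax}(M^\top P_hX_1/\sigma^2).
$$
By symmetry we condition on $Z_1=1$. Put $B_h=M^\top P_hM/\sigma^2$, so that $\mathbb EB_h=\beta I$. Given $M$, the arguments of the $H$ softmax functions are independent, with laws $\mathcal N(B_he_1,B_h)$. Implicit constants below depend only on $K$ and on the bound on $\beta$.

**Fluctuations of $M$.** We use the Poincaré inequality $\mathrm{Var}f(M)\le(C/d)\,\mathbb E\|\nabla f(M)\|^2$, with $C$ universal and $K<d$. It follows from the log-Sobolev inequality on $SO(d)$ (Meckes, 2019, Theorem 5.16).

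If $\Phi$ is $O(1)$-Lipschitz, the gradient of $M\mapsto\Phi(B_h)$ is supported on the $h$-th block of rows and has norm $O(\|P_hM\|/\sigma^2)$. Since $\mathbb E\|P_hM\|^2=Kr/d$, we obtain
$$
\mathbb E\|B_h-\beta I\|^2=O(\beta/s),\qquad
\mathrm{Var}\Big(\frac1H\sum_h\Phi(B_h)\Big)=O\Big(\frac\beta{Hs}\Big). \tag{10}
$$

**Moments of one head.** Let $q=D_0-\mathrm{mmse}(\beta)$, and let $\pi$ be the posterior mean on the reference channel. By orthogonality, $\mathbb E\|\pi-\bar e\|^2=\mathbb E\langle\pi-\bar e,e_Z-\bar e\rangle=q$. By symmetry, the same holds given $Z=1$.

The reference channel corresponds to $B_h=\beta I$. Lemma C.2, (10) and the symmetry among the labels $2,\dots,K$ therefore give
$$
\mathbb E\pi_h-\bar e=\alpha(e_1-\bar e),\qquad\alpha=\frac q{D_0}+O(\beta/s),\qquad\mathbb E\|\pi_h-\bar e\|^2=q+O(\beta/s).
$$

**Averaging.** By Lemma C.2, $\mathbb E[\pi_h\mid M]$ is a Lipschitz function of $B_h$. Conditional independence and (10) yield
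$$
\mathrm{Var}\,\zeta\le\frac{\mathrm{Var}\,\pi_1}H+\mathrm{Var}\big(\mathbb E[\zeta\mid M]\big)\le\frac1H\Big(q-\frac{q^2}{D_0}+O(\beta/s)\Big).
$$
By Lemma C.3, $q\asymp\beta$ and $D_0-q\asymp1$. Hence
$$
\frac{D_0\alpha^2}{\mathrm{Var}\,\zeta}\ge(1-O(1/s))\,\frac{Hq}{D_0-q}=(1-O(1/s))\,H\gamma(\beta).
$$
The limiting error is $D_0(1-t\alpha)^2+t^2\,\mathrm{Var}\,\zeta$. Its minimum over $t$ is $D_0/(1+D_0\alpha^2/\mathrm{Var}\,\zeta)$, as required. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1 (lower bound)

Take any sequence of layers whose errors converge to a finite limit. Then each $v_j$ is bounded, by Lemma 3.1. For fixed $j>k$, the bounds $N_i\le r^j$ for $i\le j$, together with $r\le d$, give $\rho_j=O(H(r/d)^j)\to0$. So $\nabla^j\psi(e_1)\to0$ by Proposition 3.2.

Put $Y=M^\top X_1$, which has the law of $e_Z+\sigma g$, and
$$f(y)=\mathbb E\big[M^\top F_M\big(My+\sigma(I-MM^\top)g\big)\big].$$
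The pair $(Z_1,Y)$ is independent of $(M,(I-MM^\top)g_1)$. Jensen's inequality thus gives $\mathcal D(T)\ge\mathbb E\|f(Y)-e_{Z_1}\|^2$.

The smoothing of $f$ at level $\sigma$ is $\psi$. By Lemma C.1, every Hermite coefficient of $f$ of degree greater than $k$ under $\mathcal N(e_1,\sigma^2I)$ tends to zero.

The functions $f$ are bounded in $L^2$ of the law of $Y$, so a subsequence converges weakly. The Hermite coefficients are continuous linear forms on this space, so the limit is a polynomial of degree at most $k$. Weak lower semicontinuity of the error gives $\lim\mathcal D(T)\ge D_k$. ∎

### B.2 Proof of Theorem 4.1 (two clusters)

Let $\bar\mu=(\mu_1^\star+\mu_2^\star)/2$ and $\delta=(\mu_1^\star-\mu_2^\star)/2$. Write $\mu^\star_{Z_1}=\bar\mu+\epsilon\delta$ with $\epsilon=\pm1$. The statistic $S=2\langle X_1,\delta\rangle=Y_1-Y_2$ equals $\epsilon$ plus an independent $\mathcal N(0,2\sigma^2)$ variable. Since $Y_1+Y_2$ is independent of $(\epsilon,S)$,
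$$
D_k=\tfrac12\min_{\deg p\le k}\mathbb E(p(S)-\epsilon)^2 .
$$
The law of $(\epsilon,S)$ is symmetric, so the minimizer is odd. Thus $D_{k+1}=D_k$ for odd $k$.

For $k=1$, the minimizer is $S/(1+2\sigma^2)$, and $D_1=\sigma^2/(1+2\sigma^2)$. Its residual satisfies $\mathbb E[(\epsilon-S/(1+2\sigma^2))S^3]=-4\sigma^2/(1+2\sigma^2)\ne0$, so $D_3<D_1$.

As $\|\delta\|^2=1/2$, it remains to approximate $\bar\mu+\delta\,p(S)$ in $L^2$, for odd $p$ of degree at most $k$.

**From heads to powers.** By Lemma C.4,
$$\mathrm{Att}_Q(\mathbb X)-\sigma^2Q^\top X_1-\bar X\longrightarrow\delta\tanh(X_1^\top Q\delta)\quad\text{in }L^2 .$$
For odd $j$ we have $\tanh^{(j)}(0)\ne0$, and as $\eta\to0$,
$$
\eta^{-j}\sum_{i=1}^j(-1)^{j-i}\binom ji\tanh(i\eta z)\longrightarrow\tanh^{(j)}(0)\,z^j .
$$
The left side is bounded by $\|\tanh^{(j)}\|_\infty|z|^j$. So $j$ heads with score matrices proportional to $Q$ approximate $\delta\,(X_1^\top Q\delta)^j$ arbitrarily well in $L^2$.

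**From powers to $S^j$.** We use the polarization identity
$$
z_1\cdots z_j=\frac1{2^jj!}\sum_{\varsigma\in\{\pm1\}^j}\varsigma_1\cdots\varsigma_j\Big(\sum_i\varsigma_iz_i\Big)^j .
$$

If $r\ge k$, split the coordinates into at most $3kd/r$ blocks of size at most $r/k$, with projections $P_b$. Expand $\langle x,\delta\rangle^j=(\sum_bx^\top P_b\delta)^j$ and polarize each product. This gives at most $(6kd/r)^j$ terms $(x^\top Q\delta)^j$, where each $Q$ is diagonal of rank at most $r$.

If $2\le r<k$, expand $\langle x,\delta\rangle^j$ in coordinates. Polarize $x_{i_1}\cdots x_{i_j}$ and $\delta_{i_1}\cdots\delta_{i_j}$ separately. This gives at most $(4d)^j\le(4kd/r)^j$ terms with $Q$ of rank at most one. Each such head reads at most two directions of $X_1$.

Summing over odd $j\le k$ and adding $\bar X$ proves the claim. ∎

### B.3 Proof of Corollary 4.2

For $H\le d$, apply Theorem 3.3 with $\beta=1/(d\sigma^2)$ and $\gamma(\beta)\sim\beta/2$. For $H\ge d$, monotonicity gives $\mathcal D^\star(H,1)\le\mathcal D^\star(d,1)\to D_1$. Theorem 4.1 with $k=2$ gives the matching lower bound $D_2=D_1$.

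As for (3), the covariance of a token given $M$ is $\sigma^2I+\delta\delta^\top$. So this layer converges in $L^2$ to $\bar\mu+\delta S/(1+2\sigma^2)$, whose error is $D_1$. ∎

## C Technical results

The *smoothing at level $\nu>0$* of a function $f$ is $\tilde f(x)=\mathbb Ef(x+\nu g)$.

**Lemma C.1.** *If $f$ is square integrable under $\mathcal N(x_0,\nu^2I)$, then $\tilde f$ is entire. Its derivatives at $x_0$ are nonzero multiples of the Hermite coefficients of $f$, and*
$$\mathrm{Var}f(x_0+\nu g)=\sum_{j\ge1}\frac{\nu^{2j}}{j!}\|\nabla^j\tilde f(x_0)\|^2 .$$
*Conversely, every real entire map for which this series converges is the smoothing of such an $f$. Two functions whose smoothings are everywhere defined and equal agree almost everywhere.*

*Proof.* The smoothing of $\sum_{\mathbf k}c_{\mathbf k}\mathrm{He}_{\mathbf k}((x-x_0)/\nu)$ is $\sum_{\mathbf k}c_{\mathbf k}((x-x_0)/\nu)^{\mathbf k}$. The first assertions and the converse follow from Parseval's identity. The last assertion is the injectivity of the Laplace transform. ∎

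**Lemma C.2.** *Let $u$ be smooth on $\mathbb R^K$ with bounded derivatives. For $B\succeq0$, put $\Phi_u(B)=\mathbb Eu(Be_1+B^{1/2}g)$. Then $\Phi_u$ is Lipschitz, and for any square-integrable random $B\succeq0$,*
$$\mathbb E\Phi_u(B)=\Phi_u(\mathbb EB)+O(\mathbb E\|B-\mathbb EB\|^2).$$

*Proof.* Along a segment $B_t=B_0+t\Delta$ of positive semidefinite matrices, Gaussian integration by parts gives $\frac d{dt}\Phi_u(B_t)=\Phi_{\mathcal Lu}(B_t)$, where $\mathcal Lu=\langle\Delta e_1,\nabla u\rangle+\frac12\langle\Delta,\nabla^2u\rangle$. The first derivative is $O(\|\Delta\|)$, and at $t=0$ it is linear in $\Delta$. The second derivative is $O(\|\Delta\|^2)$. Apply Taylor's formula at $B_0=\mathbb EB$. ∎

**Lemma C.3.** *The ratio $\gamma(\beta)/\beta$ extends to a positive continuous function on $[0,\infty)$, equal to $1/K$ at $0$. As $\beta\to\infty$ with $K$ fixed, $\mathrm{mmse}(\beta)=e^{-(1+o(1))\beta/4}$. As $K\to\infty$ with $\beta$ fixed, $K\gamma(\beta)\to e^\beta-1$.*

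*Proof.* Let $\pi=\mathrm{softmax}(\beta Y)$ and $q=\mathbb E\|\pi-\bar e\|^2$, so that $\gamma=q/(D_0-q)$. For $\beta>0$ we have $0<q<D_0$. Moreover $q=\Phi_u(\beta I)$ for $u=\|\mathrm{softmax}-\bar e\|^2$. Hence $q$ is continuous, and the derivative formula above gives $q'(0)=(K-1)/K^2$. This proves the first claim.

Next, $\mathrm{mmse}=\mathbb E[1-\|\pi\|^2]$ lies between $p_e$ and $2p_e$, where $p_e=\mathbb E[1-\max_c\pi_c]$ is the optimal classification error. By a union bound, $p_e$ lies between $1$ and $K-1$ times $\mathbb P(\mathcal N(0,1)>\sqrt{\beta/2})$. This proves the second claim.

Finally, $Kq=\mathbb E[K\pi_1\mid Z=1]-1$. Given $Z=1$, the law of large numbers gives $K\pi_1\to e^{\beta Y_1-\beta/2}$, whose mean is $e^\beta$. By Jensen's inequality, $K\pi_1\le\exp(\beta Y_1-\frac\beta K\sum_cY_c)$, which is bounded in $L^2$. So $Kq\to e^\beta-1$, and the third claim follows. ∎

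The almost sure limit in the next lemma appears in Gabet et al. (2026, Section 2). We need it in $L^2$.

**Lemma C.4.** *For every $Q$, as $L\to\infty$,*
$$\mathrm{Att}_Q(\mathbb X)\longrightarrow\sigma^2Q^\top X_1+M\,\mathrm{softmax}(M^\top Q^\top X_1)\quad\text{in }L^2 .$$

*Proof.* Put $u=Q^\top X_1$. Given $(M,X_1)$, apply the law of large numbers to the numerator and the denominator. The almost sure limit is the gradient at $u$ of the log-Laplace transform of a token, $\frac{\sigma^2}2\|u\|^2+\log\frac1K\sum_ce^{\langle u,\mu_c^\star\rangle}$. This is the stated expression.

It remains to bound the moments uniformly in $L$. Put $\kappa=1/(4\sigma^2)$, and define $\Lambda\ge0$ by $\kappa\Lambda^2=\log\frac1L\sum_\ell e^{\kappa\|X_\ell\|^2}$. By Jensen's inequality, $\|\bar X\|\le\Lambda$, and the relative entropy of the attention weights with respect to the uniform weights is at most $\langle u,\mathrm{Att}_Q-\bar X\rangle$. The Gibbs variational inequality then gives
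$$
\kappa\|\mathrm{Att}_Q\|^2\le\|u\|\big(\|\mathrm{Att}_Q\|+\Lambda\big)+\kappa\Lambda^2 .
$$
Hence $\|\mathrm{Att}_Q\|\le\Lambda+\|u\|/\kappa$. Since $\mathbb Ee^{\kappa\Lambda^2}=\mathbb Ee^{\kappa\|X_1\|^2}<\infty$, all moments are bounded uniformly in $L$, and the convergence holds in $L^2$. ∎
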